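# A SIMPLE PROOF OF THE UNIFIED SEPARATION THEOREM FOR CLOSED SETS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using Ekeland's variational principle and a single separation of two convex sets, we prove the unified separation theorem of Zheng and Ng for finitely many nonempty closed subsets of a Banach space with empty intersection. The statement, in terms of Clarke normal cones, is obtained with its original constants, and no subdifferential calculus is used. We also prove the version for Fréchet normal cones in an Asplund space directly from the dense differentiability of convex functions, without the fuzzy sum rule, separable reduction, or renorming.

## 1. Introduction

One geometric form of the Hahn–Banach theorem reads as follows: *if $U$ is an open convex subset of a normed space, $0\in U$, and $C$ is a nonempty convex set disjoint from $U$, then for each $r>0$ some continuous linear functional $\ell$ satisfies*

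$$\ell(u)<r\le \ell(c)\qquad\forall\,u\in U,\ c\in C.\tag{1.1}$$

For nonconvex sets, a separating functional has to be replaced by normals at suitably chosen points. The first results of this kind were the extremal principle of Kruger and Mordukhovich [12] and its Asplund space form, due to Mordukhovich and Shao [13]. Zheng and Ng [17] gave a quantitative version for nonempty closed subsets $A_1,\dots,A_n$ of a Banach space $X$ with no common point. Their later unified separation theorem [18, Theorem 3.1] starts from points that nearly attain the nonintersect index

$$\gamma_p(A_1,\dots,A_n):=\inf\Big\{\Big(\sum_{i=1}^{n-1}\|x_i-x_n\|^p\Big)^{1/p}: x_i\in A_i,\ 1\le i\le n\Big\}.$$

It produces, at nearby points, approximate Clarke normals that sum to zero and norm the gap between those points. The norming property is what makes the theorem contain the strict separation of a compact convex set from a disjoint closed convex set. A companion result [18, Theorem 3.4] gives Fréchet normals, with approximate norming, when $X$ is Asplund.

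These theorems have been reproved and extended by Bui and Kruger [2] and by Cuong and Kruger [3]; see also [4]. The proofs known to us apply Ekeland's principle and then the following sum rules, due to Rockafellar [16] and Fabian [10], respectively. Here $\partial_c$ and $\hat\partial$ are the Clarke–Rockafellar and Fréchet subdifferentials.

**THEOREM A.** *Let $\phi_1$ be a Lipschitz function and $\phi_2$ a proper lower semicontinuous function on a Banach space, with $\phi_2(x)<+\infty$.*

(i) *One has $\partial_c(\phi_1+\phi_2)(x)\subset\partial_c\phi_1(x)+\partial_c\phi_2(x)$.*

(ii) *If the space is Asplund and $\varepsilon>0$, then each element of $\hat\partial(\phi_1+\phi_2)(x)$ lies within $\varepsilon$ of $\hat\partial\phi_1(x_1)+\hat\partial\phi_2(x_2)$ for some $x_1,x_2$ within $\varepsilon$ of $x$.*

Much of the work in those proofs is done by Theorem A. Part (i) rests on the theory of generalized directional derivatives of extended-real-valued functions. The standard proof of part (ii) combines Fréchet smooth renorming of spaces with separable dual, the Borwein–Preiss principle [1], and a separable reduction of Fréchet subdifferentiability (see [10], and [5] for a simplified reduction).

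Our aim is to prove both separation theorems in full without this apparatus. In section 3, a single use of (1.1) takes the place of the sum rules and of the computation of the subdifferentials of the summands. It gives the normalization, the norming property, and the distance to the normal cones at once.

In section 4 the same step gives the Asplund space theorem, after a variational principle that we prove with a minimal convex function and Baire's theorem. The saving there lies in the total argument, because this one proposition replaces the whole chain of results behind Theorem A(ii).

Several ingredients are borrowed. The initial use of Ekeland's principle is that of [18]. Obtaining multipliers by separating convex approximations goes back to Dubovitskii and Milyutin [8], and a similar mechanism underlies Theorem A(i). The use of Baire's theorem in a space of perturbations follows Deville, Godefroy, and Zizler [7], and the convex hull formed in section 4 is a drop in the sense of Daneš [6]. Related variational principles in Asplund spaces were obtained by Fabian and Mordukhovich [11] through subdifferential theory. We know of no earlier occurrence of the minimality argument in section 4.

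## 2. Preliminaries

All spaces are real. For a convex cone $T$ in a normed space $Z$ (cones contain $0$), let

$$T^\circ:=\{z^*\in Z^*:\langle z^*,h\rangle\le0\ \ \forall h\in T\}.$$

Let $A\subset Z$ be closed and $a\in A$. The Clarke tangent cone $T_c(A,a)$ consists of all $h$ with the following property: whenever $a_k\to a$ in $A$ and $t_k\to0^+$, there are $h_k\to h$ with $a_k+t_kh_k\in A$. This cone is closed under addition, as one sees by applying the definition a second time at the points $a_k+t_kh_k$. Hence it is convex. The Clarke and Fréchet normal cones are

$$N_c(A,a):=T_c(A,a)^\circ,\qquad \hat N(A,a):=\Big\{z^*\in Z^*:\limsup_{A\ni x\to a}\frac{\langle z^*,x-a\rangle}{\|x-a\|}\le0\Big\}.$$

We need Ekeland's principle [9] in the following form, and include its usual proof.

**LEMMA 2.1.** *Let $A$ be a closed subset of a Banach space, let $\phi:A\to\mathbb R$ be continuous and bounded below, and let $a\in A$ and $\sigma>0$. Then there is $c\in A$ such that*

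$$\phi(c)+\sigma\|c-a\|\le\phi(a)\qquad\text{and}\qquad\phi(c)\le\phi(x)+\sigma\|x-c\|\quad\forall x\in A.$$

*Proof.* The closed set $S(x):=\{y\in A:\phi(y)+\sigma\|y-x\|\le\phi(x)\}$ contains $x$, and $S(y)\subset S(x)$ for $y\in S(x)$. Put $x_0:=a$ and choose $x_k\in S(x_{k-1})$ with $\phi(x_k)<\inf_{S(x_{k-1})}\phi+1/k$. The sets $S(x_k)$ decrease and have diameter at most $2/(k\sigma)$, so they meet in a single point $c$. Then $c\in S(a)$ and $S(c)=\{c\}$. □

The separating functionals in all our theorems come from the next lemma.

**LEMMA 2.2.** *Let $L:Z\to Y$ be a bounded linear operator between normed spaces, $T\subset Z$ a convex cone, $y_0\in Y\setminus\{0\}$, $\sigma\ge0$, and $\rho\in(0,1]$. Suppose that*

$$\rho\|y_0\|\le\|y_0+Lh\|+\sigma\|h\|\qquad\forall h\in T.\tag{2.1}$$

*Then there is $y^*\in Y^*$ such that*

$$\|y^*\|=1,\qquad\langle y^*,y_0\rangle\ge\rho\|y_0\|,\qquad d(-L^*y^*,T^\circ)\le\sigma/\rho.$$

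*Proof.* Let $r:=\rho\|y_0\|$. By (2.1), the convex subsets

$$U:=\{(y,z):\|y\|+\sigma\|z\|<r\},\qquad C:=\{(y_0+Lh,h):h\in T\}$$

of $Y\times Z$ are disjoint. Take $\ell=(v^*,z^*)$ as in (1.1). The inequality on $U$ gives $\|v^*\|\le1$ and $\|z^*\|\le\sigma$. The inequality on $C$ reads

$$\langle v^*,y_0\rangle+\langle L^*v^*+z^*,h\rangle\ge r\qquad\forall h\in T.$$

Taking $h=0$ gives $\langle v^*,y_0\rangle\ge r$, so $\|v^*\|\ge\rho$. Since $T$ is a cone, we also get $-L^*v^*-z^*\in T^\circ$. Thus $y^*:=v^*/\|v^*\|$ has the required properties. □

## 3. Fuzzy separation in Banach spaces

The following is [18, Theorem 3.1]. Sums with exponent $+\infty$ are read as maxima.

**THEOREM 3.1.** *Let $A_1,\dots,A_n$ be nonempty closed subsets of a Banach space $X$ with $\bigcap_{i=1}^nA_i=\varnothing$, and let $p,q\in[1,+\infty]$ be conjugate exponents. Suppose that $\varepsilon>0$ and $a_i\in A_i$ satisfy*

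$$\Big(\sum_{i=1}^{n-1}\|a_i-a_n\|^p\Big)^{1/p}<\gamma_p(A_1,\dots,A_n)+\varepsilon.\tag{3.1}$$

*Then for every $\lambda>0$ there are $\bar a_i\in A_i$ and $a_i^*\in X^*$ $(1\le i\le n)$ such that*

(i) $\big(\sum_{i=1}^n\|\bar a_i-a_i\|^p\big)^{1/p}<\lambda$;

(ii) $\big(\sum_{i=1}^{n-1}\|a_i^*\|^q\big)^{1/q}=1$, $\ \sum_{i=1}^na_i^*=0$, *and* $\big(\sum_{i=1}^nd(a_i^*,N_c(A_i,\bar a_i))^q\big)^{1/q}<\varepsilon/\lambda$;

(iii) $\sum_{i=1}^{n-1}\langle a_i^*,\bar a_n-\bar a_i\rangle=\big(\sum_{i=1}^{n-1}\|\bar a_n-\bar a_i\|^p\big)^{1/p}$.

*Proof.* Give $Z:=X^n$ and $Y:=X^{n-1}$ their $\ell^p$ norms, so that the duals carry the $\ell^q$ norms. Put

$$A:=A_1\times\dots\times A_n,\qquad a:=(a_1,\dots,a_n),\qquad Lx:=(x_n-x_1,\dots,x_n-x_{n-1}).$$

Since the sets have no common point, $L$ does not vanish on $A$. By (3.1), there is $\sigma\in(0,\varepsilon/\lambda)$ with $\|La\|<\inf_{x\in A}\|Lx\|+\sigma\lambda$. Lemma 2.1 gives $\bar a\in A$ with $\|\bar a-a\|<\lambda$, which is (i), such that the convex function

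$$g(x):=\|Lx\|+\sigma\|x-\bar a\|$$

attains its minimum over $A$ at $\bar a$.

Let $h\in T:=\prod_iT_c(A_i,\bar a_i)$. There are $h_k\to h$ with $\bar a+h_k/k\in A$, and convexity gives

$$0\le k\big(g(\bar a+h_k/k)-g(\bar a)\big)\le g(\bar a+h_k)-g(\bar a).$$

In the limit, $\|L\bar a\|\le\|L\bar a+Lh\|+\sigma\|h\|$. Lemma 2.2, with $\rho=1$, now provides $y^*=(a_1^*,\dots,a_{n-1}^*)$ such that

$$\|y^*\|=1,\qquad\langle y^*,L\bar a\rangle=\|L\bar a\|,\qquad d(-L^*y^*,T^\circ)\le\sigma.\tag{3.2}$$

Put $a_n^*:=-\sum_{i<n}a_i^*$. Then $-L^*y^*=(a_1^*,\dots,a_n^*)$ and $T^\circ=\prod_iN_c(A_i,\bar a_i)$, so (3.2) gives (ii) and (iii). □

The exact version [18, Theorem 3.1′] needs no further argument.

**THEOREM 3.1′.** *Let $X$, $A_1,\dots,A_n$, $p$, $q$ be as in Theorem 3.1, and let the points $a_i\in A_i$ attain $\gamma_p(A_1,\dots,A_n)$. Then there are $a_i^*\in N_c(A_i,a_i)$ satisfying the equalities in* (ii) *and* (iii) *with $\bar a_i=a_i$.*

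*Proof.* Run the second paragraph of the preceding proof with $\bar a=a$ and $\sigma=0$, and note that $T^\circ$ is closed. □

## 4. Fuzzy separation in Asplund spaces

A Banach space is Asplund if every continuous convex function on it is Fréchet differentiable on a dense set. For a convex function $f:Z\to\mathbb R$ on a Banach space and $r>0$, let

$$\Delta_f(x,r):=\sup_{\|u\|\le r}\big(f(x+u)+f(x-u)-2f(x)\big).$$

We use three standard facts (cf. [14], [15]), whose reasons we recall.

(a) *If $f\le\alpha+\kappa\|\cdot\|$ for constants $\alpha$ and $\kappa\ge0$, then $f$ is $\kappa$-Lipschitz.* Indeed, $f(x+v)-f(x)\le(f(x+sv)-f(x))/s$ for $s\ge1$, and we let $s\to\infty$.

(b) *A continuous convex $f$ is Fréchet differentiable at $x$ if and only if $\inf_{r>0}\Delta_f(x,r)/r=0$.* Necessity is clear. For sufficiency, take a functional $x^*$ supporting $f$ at $x$. By convexity,

$$0\le f(x+u)-f(x)-\langle x^*,u\rangle\le\|u\|\,\Delta_f(x,r)/r\qquad\text{if }\|u\|\le r.$$

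(c) *If $X$ is Asplund, so is $X^n$.* We need the differentiability only for Lipschitz convex $f$. Define $\Delta^i_f$ by restricting $u$ to the $i$th factor. For each $i$ and $k$, the set of $x$ with $\Delta_f^i(x,r)<r/k$ for some $r$ is open, and it is dense because $X$ is Asplund. By Baire's theorem these sets have a dense intersection. At each of its points, convexity and (b) give $\Delta_f(x,r)\le\frac1n\sum_i\Delta^i_f(x,nr)=o(r)$, so $f$ is differentiable there.

The next proposition says that a convex function with a minimum on a closed set can be perturbed so as to be differentiable at a minimum point.

**PROPOSITION 4.1.** *Let $A$ be a closed subset of an Asplund space $Z$, and let the convex Lipschitz function $g:Z\to\mathbb R$ attain its minimum over $A$ at $\bar a$. For every $\delta>0$ there are a convex Lipschitz function $f:Z\to\mathbb R$ and a point $b\in A$ such that*

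(i) *$\|b-\bar a\|<\delta$ and $|f(x)-g(x)|\le\delta(1+\|x-\bar a\|)$ for all $x\in Z$;*

(ii) *$f$ attains its minimum over $A$ at $b$ and is Fréchet differentiable at $b$.*

*Proof.* Let $\mathcal C$ be the set of convex Lipschitz functions on $Z$, with the distance $\sup_x|f_1(x)-f_2(x)|/(1+\|x-\bar a\|)$. It is complete by (a). Convergence in $\mathcal C$ is uniform on bounded sets, so $f(x)$ and $\Delta_f(x,r)$ are continuous in $(f,x)$. Therefore

$$M:=\{(f,a)\in\mathcal C\times A: f(a)\le f(x)\ \ \forall x\in A\}$$

is a complete metric space containing $(g,\bar a)$, and its subsets

$$M_k:=\{(f,a)\in M:\Delta_f(a,r)<r/k\ \text{ for some } r>0\}\qquad(k\in\mathbb N)$$

are open. By Baire's theorem and (b), it suffices to show that each $M_k$ is dense.

Fix $k$, $(f,a)\in M$, and $\eta\in(0,\frac1{4k})$. Adding a constant, we may assume that $f(a)=0$. Let $F:=f+\eta\|\cdot-a\|$, and let $\kappa$ be a Lipschitz constant of $F$. Consider the convex functions $\phi:Z\to\mathbb R$ such that

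$$F-\eta^2\le\phi\le F\ \text{ on }Z\qquad\text{and}\qquad\phi\ge0\ \text{ on }A.\tag{4.1}$$

This family contains $F$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal member $\phi$, which is $\kappa$-Lipschitz by (a).

The open set $\{\phi>F-\eta^2\}$ contains $a$, so it contains a point $z$ at which $\phi$ is Fréchet differentiable. Choose $r>0$, and then $\tau\in(0,\eta^2)$, such that

$$\Delta_\phi(z,r)<\eta r,\qquad\phi(z)-\tau\ge F(z)-\eta^2,\qquad2\tau(1+\kappa/\eta)<\eta r.\tag{4.2}$$

We use minimality to carry the first inequality from $z$ to a point of $A$. Lower $\phi$ by $\tau$ at $z$ and take the convex hull:

$$\psi(x):=\inf\{t(\phi(z)-\tau)+(1-t)\phi(y):\ t\in[0,1],\ y\in Z,\ x=tz+(1-t)y\}.$$

The function $\psi$ is convex, being the lower boundary of the convex hull of the epigraph of $\phi$ and the point $(z,\phi(z)-\tau)$. Both of these lie in the epigraph of $F-\eta^2$, so $F-\eta^2\le\psi\le\phi$. Since $\psi(z)<\phi(z)$, minimality forces $\psi(w)<0$ for some $w\in A$. Thus $w=tz+(1-t)y$ for some $t\in[0,1]$ and $y\in Z$ with

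$$0\le\phi(w)\le t\phi(z)+(1-t)\phi(y)<t\tau.\tag{4.3}$$

In particular $t>0$. For $\|u\|\le r$, convexity, (4.2), and (4.3) give

$$\phi(w+tu)+\phi(w-tu)\le t\big(\phi(z+u)+\phi(z-u)\big)+2(1-t)\phi(y)\le t(2\tau+\eta r).\tag{4.4}$$

Apply Lemma 2.1 to $\phi$ on $A$, starting from $w$. We obtain $c\in A$ with $\phi(c)+\eta\|c-w\|<t\tau$ and $(\tilde f,c)\in M$, where $\tilde f:=\phi+\eta\|\cdot-c\|$. Since $\phi(c)\ge0$, we have $\|c-w\|<t\tau/\eta$, and (4.4) and (4.2) yield

$$\Delta_{\tilde f}(c,tr)\le t(2\tau+\eta r)+2\kappa t\tau/\eta+2\eta tr<4\eta tr<tr/k.$$

Hence $(\tilde f,c)\in M_k$. Finally, (4.1) gives $\eta\|c-a\|\le F(c)\le\phi(c)+\eta^2<2\eta^2$. It follows that

$$\|c-a\|<2\eta\qquad\text{and}\qquad|\tilde f(x)-f(x)|\le3\eta^2+2\eta\|x-a\|\quad\forall x\in Z.$$

So $(\tilde f,c)\to(f,a)$ as $\eta\to0^+$, and $M_k$ is dense. □

We now obtain [18, Theorem 3.4] by applying Lemma 2.2 to a half-space in place of the tangent cone.

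**THEOREM 4.2.** *Under the assumptions of Theorem 3.1, let $X$ be Asplund. Then for every $\lambda>0$ and $\rho\in(0,1)$ there are $b_i\in A_i$ and $a_i^*\in X^*$ $(1\le i\le n)$ such that*

(i) $\big(\sum_{i=1}^n\|b_i-a_i\|^p\big)^{1/p}<\lambda$;

(ii) $\big(\sum_{i=1}^{n-1}\|a_i^*\|^q\big)^{1/q}=1$, $\ \sum_{i=1}^na_i^*=0$, *and* $\big(\sum_{i=1}^nd(a_i^*,\hat N(A_i,b_i))^q\big)^{1/q}<\varepsilon/\lambda$;

(iii) $\sum_{i=1}^{n-1}\langle a_i^*,b_n-b_i\rangle\ge\rho\big(\sum_{i=1}^{n-1}\|b_n-b_i\|^p\big)^{1/p}$.

*Proof.* Keep the notation of the first paragraph of the proof of Theorem 3.1. Increasing $\rho$ only strengthens the conclusion, so we may assume that $\sigma/\rho<\varepsilon/\lambda$. By (c), Proposition 4.1 applies to $g$ and $\bar a$. For $\delta\in(0,1)$, take the resulting $f$ and $b=(b_1,\dots,b_n)$, and let

$$T:=\{h\in Z:\langle f'(b),h\rangle\ge0\}.$$

Since $b$ minimizes $f$ over $A$, we have $-f'(b)\in\hat N(A,b)$. Varying one coordinate at a time, we get

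$$T^\circ=-\mathbb R_+f'(b)\subset\hat N(A_1,b_1)\times\dots\times\hat N(A_n,b_n).\tag{4.5}$$

For $h\in T$, convexity gives $f(b)\le f(b+h)$. Hence, by Proposition 4.1(i),

$$\|Lb\|\le g(b)\le g(b+h)+4\delta+\delta\|h\|\le\|Lb+Lh\|+(\sigma+\delta)\|h\|+(\sigma+4)\delta.$$

Since $\|b-\bar a\|<\delta$ and $L\bar a\ne0$, we can fix $\delta$ so small that

$$\|b-a\|<\lambda,\qquad(\sigma+4)\delta\le(1-\rho)\|Lb\|,\qquad(\sigma+\delta)/\rho<\varepsilon/\lambda.$$

Then (i) holds, and so does (2.1) with $y_0=Lb$ and with $\sigma+\delta$ in place of $\sigma$. Lemma 2.2 gives a unit functional $y^*=(a_1^*,\dots,a_{n-1}^*)$ with

$$\langle y^*,Lb\rangle\ge\rho\|Lb\|\qquad\text{and}\qquad d(-L^*y^*,T^\circ)<\varepsilon/\lambda.$$

With $a_n^*:=-\sum_{i<n}a_i^*$, these relations and (4.5) give (ii) and (iii). □

*Remark.* Theorem 4.2 fails for $\rho=1$, even in $X=\mathbb R^2$ with the maximum norm. Let

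$$A_1:=\{(s,t):\max\{2s+t,\ s+2t\}\ge3\},\qquad A_2:=\{0\},$$

and take $a_1=(1,1)$, $\lambda=1$, $\varepsilon=\frac12$. Condition (ii) requires $\hat N(A_1,b_1)\ne\{0\}$, so $b_1=(s,t)$ is a boundary point other than $(1,1)$. By (i) and symmetry we may assume that $s>t>0$, and then $\hat N(A_1,b_1)=\mathbb R_+(-2,-1)$. Condition (iii) with $\rho=1$ forces $a_1^*=(-1,0)$. Its $\ell^1$ distance from this ray is $\frac12$, contrary to (ii).

## REFERENCES

[1] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[2] H. T. Bui and A. Y. Kruger, *Extremality, stationarity and generalized separation of collections of sets*, J. Optim. Theory Appl., 182 (2019), pp. 211–264.

[3] N. D. Cuong and A. Y. Kruger, *Generalized separation of collections of sets*, arXiv:2412.05336, 2024.

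[4] N. D. Cuong, A. Y. Kruger, and N. H. Thao, *Sequential extremal principle: Refinements and applications*, arXiv:2609.11232, 2026.

[5] M. Cúth and M. Fabian, *Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability*, J. Funct. Anal., 270 (2016), pp. 1361–1378.

[6] J. Daneš, *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital. (4), 6 (1972), pp. 369–375.

[7] R. Deville, G. Godefroy, and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal., 111 (1993), pp. 197–212.

[8] A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys., 5 (1965), no. 3, pp. 1–80.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), no. 2, pp. 51–56.

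[11] M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal., 6 (1998), pp. 381–406.

[12] A. Y. Kruger and B. S. Mordukhovich, *Extremal points and the Euler equation in nonsmooth optimization problems*, Dokl. Akad. Nauk BSSR, 24 (1980), pp. 684–687 (in Russian).

[13] B. S. Mordukhovich and Y. Shao, *Extremal characterizations of Asplund spaces*, Proc. Amer. Math. Soc., 124 (1996), pp. 197–205.

[14] I. Namioka and R. R. Phelps, *Banach spaces which are Asplund spaces*, Duke Math. J., 42 (1975), pp. 735–750.

[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer-Verlag, Berlin, 1993.

[16] R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc. (3), 39 (1979), pp. 331–355.

[17] X. Y. Zheng and K. F. Ng, *The Lagrange multiplier rule for multifunctions in Banach spaces*, SIAM J. Optim., 17 (2006), pp. 1154–1175.

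[18] X. Y. Zheng and K. F. Ng, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim., 21 (2011), pp. 886–911.
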